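\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cmp}{\mathsf{Cmp}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Vk}{V_{\mathrm{keep}}}
\newcommand{\Va}{V_{\mathrm{avg}}}

\begin{document}
\title{A Black-Box Barrier to Separating Privacy from Replicability}
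\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy and replicability are statistically equivalent: on finite output spaces, a task that can be solved under one constraint can be solved under the other with polynomially more samples. Computationally they can differ. Bun et al.\ (STOC 2023) used rerandomizable public-key encryption to build a task that has an efficient private algorithm but no efficient replicable one, and showed that such a separation requires one-way functions. They left open what assumption is really needed. Are one-way functions enough?

We show that for black-box constructions the answer is no. There is no fully black-box separation of privacy from replicability based on one-way functions, or even on injective trapdoor functions or public-key encryption. The result covers arbitrary tasks and data distributions, private algorithms that call the primitive adaptively, and reductions with any polynomial loss.

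The proof constructs an oracle that lets two parties agree on a common sampler but does not help them invert. The oracle compares candidate samplers by a score that discounts lucky values of the one-way function. Agreement on a set of heavy hitters, found by random thresholding, ensures that an accurate candidate keeps a high score.
\end{abstract}

\section{Introduction}
An algorithm is \textit{differentially private} \cite{DMNS06} if changing one record barely changes its output distribution. It is \textit{replicable} \cite{ILPS22} if two runs on independent samples, using the same random string, usually return the same output. The second requirement looks much stronger, since it asks for equal outputs and not just similar distributions. Nevertheless, the two notions solve the same statistical tasks over finite output spaces, up to polynomial factors in sample complexity \cite{GKM21,BGH+23,KKMV23}.

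Only one direction of this equivalence is efficient. A replicable algorithm can be made private in polynomial time. The converse uses correlated sampling from the output distribution of the private algorithm, which may take exponential time. Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, and Sorrell \cite{BGH+23} showed that this cost is sometimes unavoidable. In their task, the data are encryptions of a bit $b$ and the goal is to output any encryption of $b$. If ciphertexts can be \textit{rerandomized}, this is easy to do privately. A replicable solution would assign canonical ciphertexts to $0$ and $1$, which breaks the scheme.

The same work shows that some cryptographic assumption is necessary: without one-way functions, correlated sampling is efficient. It leaves open where the right assumption lies between these two. The gap is wide, since one-way functions are the most basic source of cryptographic hardness, while rerandomizable encryption is a structured public-key primitive. We study the following question.
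\begin{center}
\textit{Do one-way functions suffice to separate efficient privacy from efficient replicability?}
\end{center}

We answer it negatively for fully black-box constructions, the standard setting for impossibility results of this type \cite{IR89,RTV04}. Generic public-key encryption does not suffice either. In particular, no black-box argument can remove the rerandomization hypothesis from the separation of \cite{BGH+23}.

\subsection{Main Results}
A \textbf{fully black-box separation} from a primitive has two parts. The first is an efficient private algorithm that solves some task given oracle access to the primitive. The second is an efficient reduction that breaks the primitive given oracle access to any replicable algorithm solving the task with polynomially many samples. Definition~\ref{def:bb} gives the details.

\begin{theorem}[No Black-Box Separation]\label{thm:main}
There is no fully black-box separation of differential privacy from replicability based on injective trapdoor functions.
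\end{theorem}

The same then holds for every primitive with a fully black-box construction from injective trapdoor functions. This includes one-way functions, pseudorandom functions, signatures, and public-key encryption.

We prove Theorem~\ref{thm:main} by giving one oracle $\Cmp$ that makes every efficient private algorithm replicable and leaves a trapdoor function secure.

\begin{theorem}[Privacy to Replicability (Informal Theorems~\ref{thm:secure} and~\ref{thm:transform})]\label{thm:intro-oracle}
There are an injective trapdoor function $\Pi$ and an oracle $\Cmp$ with the following properties.
\begin{enumerate}
\item \textbf{(Security):} No polynomial-time algorithm with access to $\Pi$ and $\Cmp$ inverts $\Pi$.
\item \textbf{(Transformation):} Let $\cA^{\Pi}$ be a polynomial-time $(O(1),\delta)$-private algorithm on $n$ samples, and let $\gamma$ be inverse polynomial. There is a polynomial-time $\gamma$-replicable algorithm $\cB^{\Pi,\Cmp}$ whose output distribution is, for every data distribution, within total variation distance $2\sqrt{n\delta}+\gamma$ of that of $\cA^{\Pi}$.
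\end{enumerate}
\end{theorem}

Since $\cB$ nearly preserves the output distribution, it solves every task that $\cA$ solves. Correct outputs need not be efficiently recognizable. The data distribution need not be efficiently samplable, and it may depend on $\Pi$ arbitrarily. The transformation also applies to TV-indistinguishable algorithms \cite{KKMV23}.

\subsection{Discussion and Open Problems}
\paragraph{Scope of the Barrier:} Theorem~\ref{thm:main} rules out a class of proofs. It gives no efficient transformation in the plain model, where none exists under the assumption of \cite{BGH+23}. The reduction may use $\Cmp$ but the private algorithm may not, so we rule out fully black-box separations and not all relativizing ones. As usual for this notion, the reduction receives no advice about the primitive.

\paragraph{The Weakest Sufficient Assumption:} We exclude generic one-way and trapdoor functions, but we do not identify an assumption equivalent to the separation. Our proof does not cover one-way permutations or collision-resistant hashing. Does the barrier extend to them?

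\paragraph{Finer Separations:} The sample complexity of $\cB$ is a large polynomial in $1/\gamma$ and in the \textit{running time} of $\cA$. Our result therefore says nothing about polynomial gaps in sample complexity, or about replicable algorithms that must fail with negligible probability.

\subsection{Further Related Work}
\paragraph{Replicability and Computation:} The closest work is \cite{BGH+23}, discussed above. Kalavasis, Karbasi, Velegkas, and Zhou \cite{KKVZ24} compare efficient replicable learning with online, statistical query, and private learning. Noivirt, Sorrell, and Tsfadia \cite{NST26} give an efficient replicable learner for parities and apply it to conversions to pure privacy. We know of no earlier black-box barrier for the separation of \cite{BGH+23}.

Our algorithm uses the random thresholding method of \cite{ILPS22}, in the discretized form of Hopkins and Moran \cite{HM25}. There are few heavy hitters, so most points of a fine grid are far from all of their weights. Weighting candidates exponentially by their quality comes from the exponential mechanism \cite{MT07}.

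\paragraph{Black-Box Separations:} We follow the two-oracle method of Simon \cite{Sim98} and Hsiao and Reyzin \cite{HR04}. The trapdoor oracle, and the idea of simulating its inversion queries from earlier evaluations, are standard \cite{GKM+00,GMR01}. Answering a numerical comparison with hidden noise is due to Bitansky, Degwekar, and Vaikuntanathan \cite{BDV17}, who used it for statistical distance. Hardwiring heavy queries goes back to \cite{IR89} and is related to presampling \cite{Unr07}. Lemma~\ref{lem:thick} is a version of the thickness argument of Raz and McKenzie \cite{RM99}. The new ingredient is the value function of Definition~\ref{def:value}, which supports a search over exponentially many programs while remaining insensitive to a planted preimage.

\subsection{Technical Overview}
\subsubsection{Agreeing on a Sampler}
Let $f$ be a random function. Hardwiring a dataset into a private algorithm gives a \textit{sampler}, a short program that queries $f$. After subsampling, two independent datasets give samplers with nearly the same output distribution. The programs may use their coins in unrelated ways, so sharing coins does not make their outputs equal. It is enough for the two parties to agree on one program with approximately this distribution.

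An unbounded helper could weight every short program by its accuracy and pick a heavy one. Such a helper can also leak preimages. If the target distribution is the point mass at $y$, then the program that prints $f(x)$ is accurate exactly when $f(x)=y$, and it may be the shortest accurate program. We need weights that do not reward this kind of luck.

\subsubsection{Discounting Lucky Values}
We go through the frequently queried positions $x$ of a candidate one at a time. At each position we compare its weight under the true value $f(x)$ with its average weight under a random value. We then clamp the former to within a polynomial factor of the latter. The program that prints $f(x)$ is inaccurate for almost every value at $x$, so it now has tiny weight.

The clamp is built from sums and reciprocals, and neither operation increases total influence. As a result, the influences of all positions on the final weight sum to a polynomial, even when the new value at each position is chosen adversarially. A preimage planted at a random position is then invisible to an oracle that compares weights with a little noise.

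\subsubsection{Why an Accurate Candidate Survives}
The clamp should not be applied to values on which the target distribution really depends. The parties therefore first agree on the heavy hitters among the queries of their own samplers, and exempt those positions. They found these positions themselves, so this gives nothing away.

The remaining difficulty is that the exempt set depends on $f$ in an uncontrolled way. We cannot treat the other values as uniformly random. We instead define a set of \textit{typical} oracles without reference to the data distribution. We show that, starting from almost any $f$, one can change a candidate's queried values in sequence, with an inverse polynomial fraction of choices at each step, and remain typical. This holds no matter which steps are skipped, so it holds for every exempt set.

\subsection*{Roadmap}
Section~\ref{sec:prelims} gives definitions. Section~\ref{sec:oracle} constructs $\Cmp$, and Section~\ref{sec:secure} proves that it does not help invert. Section~\ref{sec:complete} shows that some candidate has high value, and Section~\ref{sec:consensus} finds an accurate one replicably. Section~\ref{sec:privacy} applies this to private algorithms.

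\section{Preliminaries}\label{sec:prelims}
\subsection{Stability and Black-Box Separations}
A \textit{statistical task} is a family of distributions $D$ over a data domain, each with a set $G_D$ of accepted outputs. An algorithm solves it with \textit{failure probability} $\beta$ if, on i.i.d.\ samples from any $D$ in the family, its output lies in $G_D$ with probability at least $1-\beta$. Algorithms receive a security parameter $\kappa$ in unary. Records and outputs have length $\poly(\kappa)$.

\begin{definition}[Stability \cite{DMNS06,ILPS22,KKMV23}]
An algorithm $\cA$ on $n$ samples is
\begin{enumerate}
\item \textbf{$(\varepsilon,\delta)$-private} if $\Pr[\cA(S)\in E]\le e^{\varepsilon}\Pr[\cA(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing in one record;
\item \textbf{$\rho$-replicable} if $\Pr_{S,S'\sim D^n,\,r}[\cA(S;r)=\cA(S';r)]\ge 1-\rho$ for all $D$;
\item \textbf{$\eta$-TV-indistinguishable} if $\E_{S,S'\sim D^n}\TV(\cA(S),\cA(S'))\le\eta$ for all $D$.
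\end{enumerate}
We write $\cA(D^n)$ for its output distribution over both the sample and the coins.
\end{definition}

An \textit{injective trapdoor function} is a triple $\Pi=(\Gen,\Eval,\Inv)$ with $\Inv(sk,\Eval(\Gen(sk),u))=u$ for all $\ell$ and all $sk,u\in\{0,1\}^\ell$. An algorithm \textit{inverts} $\Pi$ if, for uniform $sk$ and $u$, it recovers $u$ from $pk=\Gen(sk)$ and $\Eval(pk,u)$ with probability non-negligible in $\ell$.

\begin{definition}[Fully Black-Box Separation]\label{def:bb}
A fully black-box separation based on injective trapdoor functions consists of constants $\beta<\beta'$ and $\rho>0$ and a polynomial-time oracle algorithm $\cA$ on $n=n(\kappa)$ samples. For every injective trapdoor function $\Pi$, there must be a sequence of tasks indexed by $\kappa$ such that:
\begin{enumerate}
\item $\cA^\Pi$ is $(\varepsilon,\delta)$-private with $\varepsilon=O(\log\kappa)$ and $\delta=o(1/n)$, and solves the tasks with failure probability $\beta$.
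\item Let $\cB$ be any algorithm, efficient or not, that uses $\poly(\kappa)$ samples and coins. If for all large $\kappa$ it is $\rho$-replicable and solves the tasks with failure probability $\beta'$, then some probabilistic polynomial-time $\cR^{\Pi,\cB}$ inverts $\Pi$.
\end{enumerate}
\end{definition}
The usual definition fixes $\cR$ before $\Pi$ and $\cB$. Letting it depend on them only strengthens our result.

\subsection{Oracles and Samplers}
By an \textit{oracle} $f$ we mean a function on binary strings with $|f(x)|=3|x|$. We call its inputs \textit{positions}. A random oracle has independent uniform values, and a random value at $x$ is uniform in $\{0,1\}^{3|x|}$. For a partial oracle $\sigma$, we write $f[\sigma]$ for $f$ overwritten by $\sigma$, and $f[x\to v]$ when one value is overwritten. We use the same notation to overwrite or extend a partial oracle.

A \textit{sampler of size $s$} is a string $z\in\{0,1\}^s$, read as a probabilistic oracle program that is stopped after $s$ steps. Programs can be padded to any larger size. A sampler makes at most $s$ queries, all in $U_s=\{0,1\}^{\le s}$. Let $P_z(f)$ be its output distribution, and let $w_z(f,x)$ be the probability that it queries $x$. Two executions with the same coins agree until they query a position where the oracles differ. Hence
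\begin{equation}\label{eq:hybrid}
\sum_x w_z(f,x)\le s
\qquad\text{and}\qquad
\TV(P_z(f),P_z(g))\le\sum_{x:\,f(x)\ne g(x)}w_z(f,x).
\end{equation}
We write $d_{z,z'}(f)=\TV(P_z(f),P_{z'}(f))$. For a distribution $\cD$ over samplers, let
\[
\eta(\cD)=\E_{z,z'\sim\cD}d_{z,z'}(f).
\]

Besides the inequalities of Hoeffding and Efron--Stein, we need the following.
\begin{theorem}[Convex Distance Inequality \cite{Tal95}]\label{thm:talagrand}
Let $E$ be a nonempty subset of a finite product probability space, and let
\[
d_T(f,E)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{g\in E}\sum_{x:\,f(x)\neq g(x)}\alpha_x .
\]
Then $\Pr[E]\cdot\Pr[d_T(f,E)\ge t]\le e^{-t^2/4}$ for all $t\ge 0$.
\end{theorem}

Throughout, $s\ge2$ is a power of two. We fix the following parameters and make no attempt to optimize them:
\[
N=s^{10},\qquad \lambda=s^{12},\qquad \Delta=s^{15},\qquad L=s^{17},\qquad \theta=s^{-16},\qquad \nu=s^{-50},\qquad M=s^{120}.
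\]
For each $s$ we also fix a \textit{coarse} list of $s^7$ coin strings and a \textit{fine} list of $s^{14}$ coin strings. Running $z$ on each string of a list, in order, gives its \textit{coarse runs} or \textit{fine runs}. Let $Q_z(f)$ be the set of positions queried in the coarse runs. Then $|Q_z(f)|\le s^8$, and the fine runs make at most $\Delta$ queries in total. The lists do not depend on $f$. We choose them in Lemma~\ref{lem:typical}; Sections~\ref{sec:oracle} and~\ref{sec:secure} hold for any choice.

\section{The Comparison Oracle}\label{sec:oracle}
In this section we define the value of a candidate and bound its dependence on $f$. Fix $s$, an oracle $f$, and a distribution $\cD$ over samplers of size $s$.

A \textit{state} is a pair $(z,\sigma)$, where $z$ is a sampler and $\sigma$ is a partial oracle on $U_s$. It represents running $z$ on $f[\sigma]$, and its \textit{error} is
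\[
\err(z,\sigma)=\E_{z'\sim\cD}\TV\big(P_z(f[\sigma]),P_{z'}(f)\big).
\]
Simulate the fine runs of $z$, answering queries from $\sigma$. The first query outside $\dom\sigma$ is the \textit{next position} of the state. If there is none, the state is \textit{terminal}. Neither notion depends on $f$. If the next position is $x$, the \textit{children} of the state are $(z,\sigma[x\to v])$ for all values $v$. Every chain of children ends after at most $\Delta$ steps.

For a set $X$ of positions, let $P^X_z(g)(y)$ be the probability that $z$, run on $g$, outputs $y$ without querying $X$. The \textit{score} of a terminal state is
\begin{equation}\label{eq:score}
\score(z,\sigma)=\min_{X\subseteq U_s\setminus\dom\sigma}\left\{\frac{|X|}{\lambda}+\E_{z'\sim\cD}\sum_y\min\Big(P_z^X(f[\sigma])(y),\,P_{z'}(f)(y)\Big)\right\}.
\end{equation}
The term $X=\varnothing$ equals $1-\err(z,\sigma)$, so $0\le\score\le1-\err$. The minimum limits the contribution of any single position outside $\dom\sigma$ to $1/\lambda$.

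\begin{definition}[Value]\label{def:value}
The value of a terminal state is $V(z,\sigma)=\exp(\lambda\cdot\score(z,\sigma))$. For a state with next position $x$, let
\[
\Vk=V(z,\sigma[x\to f(x)]),\qquad \Va=\E_v V(z,\sigma[x\to v]),
\]
and define its value by
\begin{equation}\label{eq:value}
\frac1{V(z,\sigma)}=\frac1{\Vk+\Va/\Delta}+\frac1{\Delta^2\,\Va}.
\end{equation}
\end{definition}

Two bounds follow directly from \eqref{eq:value}:
\begin{align}
\frac{\Va}{\Delta+\Delta^{-2}}\ \le\ V(z,\sigma)\ &\le\ \Delta^2\,\Va,\label{eq:clamp}\\
V(z,\sigma)\ &\le\ (1+1/\Delta)\max(\Vk,\Va).\label{eq:descent}
\end{align}
The value of a state is also increasing and homogeneous of degree one in the values of its children. By induction this gives the following.

\begin{lemma}\label{lem:monotone}
If every terminal score below a state changes by at most $t$, and the values $f(x)$ used to select $\Vk$ stay the same, then the logarithm of the state's value changes by at most $\lambda t$.
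\end{lemma}

\begin{definition}[Comparison Oracle]\label{def:cmp}
A query $q$ to $\Cmp$ consists of $1^s$, a nonempty list of samplers of size $s$, a rational threshold $t$, and two oracle-free circuits $C_0,C_1$ whose outputs are read as states. Take $\cD$ to be uniform on the list, and let $W_b=\E_aV(C_b(a))$ for a uniform input $a$. The oracle returns $0$ if
\[
\ln W_0-\ln W_1+\xi_q>t,
\]
and returns $1$ otherwise. The numbers $\xi_q$ are independent and uniform in $[-\nu,\nu]$, and are drawn once, as part of the oracle. On the query $1^s$ alone, $\Cmp$ returns the coarse and fine lists.
\end{definition}

The main property of $\Cmp$ is that few positions matter to a query, even when their values are changed adversarially.

\begin{lemma}[Smoothness]\label{lem:smooth}
For every oracle $f$ and every query, each $W\in\{W_0,W_1\}$ satisfies
\[
\sum_x\max_v\big|\ln W(f[x\to v])-\ln W(f)\big|\le2\Delta^4 .
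\]
\end{lemma}
\begin{proof}
First hold the target distributions $P_{z'}(f)$ in \eqref{eq:score} fixed, and let all other occurrences of $f$ vary. For a positive function $F$ of the oracle, define
\[
\iota_F(x)=\max_v\max\left\{\frac{F(f[x\to v])}{F(f)},\frac{F(f)}{F(f[x\to v])}\right\}-1 .
\]
Scaling $F$ or replacing it by $1/F$ leaves $\iota_F$ unchanged. Suppose $F=\sum_iF_i$. Put $p_i=F_i(f)/F(f)$ and $r_i=F_i(f[x\to v])/F_i(f)$. The two ratios for $F$ are $\sum_ip_ir_i$ and $(\sum_ip_ir_i)^{-1}$, and the latter is at most $\sum_ip_i/r_i$ by convexity. Therefore
\begin{equation}\label{eq:convex}
\iota_F(x)\le\sum_ip_i\,\iota_{F_i}(x),
\end{equation}
with weights $p_i$ that sum to one and do not depend on $x$.

We claim that a state whose longest chain of children has length $h$ satisfies $\sum_x\iota_V(x)\le2\lambda s+h\Delta^3$. Note that with the targets fixed, $V(z,\sigma)$ does not depend on the values of $f$ on $\dom\sigma$.

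Consider a terminal state and $x\notin\dom\sigma$. Changing $f(x)$ affects only the executions that query $x$, and these have probability $w_z(f[\sigma],x)$ both before and after the change. So each term of \eqref{eq:score} moves by at most $w_z(f[\sigma],x)$. Also, adding $x$ to $X$ increases a term by at most $1/\lambda$ and makes it independent of $f(x)$. So the minimum moves by at most $1/\lambda$. Together,
\[
\iota_V(x)\le\exp\big(\min(1,\lambda w_z(f[\sigma],x))\big)-1\le2\lambda w_z(f[\sigma],x),
\]
and the sum over $x$ is at most $2\lambda s$.

Now consider a state with next position $x_0$. Since $\Va$ does not depend on $f(x_0)$, \eqref{eq:clamp} gives $\iota_V(x_0)\le\Delta^3$. Changing $f$ at any $x\ne x_0$ does not change which child defines $\Vk$. Equation \eqref{eq:value} uses only sums, scalings, and reciprocals. By \eqref{eq:convex}, $\iota_V(x)$ is then at most a convex combination of the corresponding quantities for the children, with the same weights for all $x\neq x_0$. Summing over $x$ proves the claim by induction.

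Since $h\le\Delta$, one more use of \eqref{eq:convex} gives $\sum_x\iota_W(x)\le2\lambda s+\Delta^4$. The change in $\ln W$ at $x$ is at most $\iota_W(x)$.

Finally we update the targets. By \eqref{eq:hybrid}, changing $f(x)$ in the targets moves every score by at most $\E_{z'\sim\cD}w_{z'}(f,x)$. By Lemma~\ref{lem:monotone}, this adds at most $\lambda s$ to the total. The lemma follows because $3\lambda s\le\Delta^4$.
\end{proof}

\section{Security of the Trapdoor Function}\label{sec:secure}
We now define the primitive. For $sk,u\in\{0,1\}^\ell$ and $pk\in\{0,1\}^{3\ell+3}$, let
\[
\Gen(sk)=f(0\,sk),\qquad\Eval(pk,u)=f(1\,pk\,u)\in\{0,1\}^{12\ell+12}.
\]
Let $\Inv(sk,y)$ be the lexicographically first $u\in\{0,1\}^{|sk|}$ with $\Eval(\Gen(sk),u)=y$, or $\bot$ if there is none. Call this triple $\Pi_f$. We let oracle access to $\Pi_f$ include access to all of $f$, which only strengthens the next theorem.

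\begin{theorem}[Security]\label{thm:secure}
With probability at least $1/2$ over $f$, $\Pi_f$ is an injective trapdoor function. With probability one over $f$ and $\xi$, no probabilistic polynomial-time algorithm with access to $\Pi_f$ and $\Cmp$ inverts $\Pi_f$.
\end{theorem}

We first show that changing $f$ at a random position goes unnoticed.

\begin{lemma}[Planting]\label{lem:plant}
Let $\cR$ run in time $T$ with access to $\Pi_f$ and $\Cmp$. Fix $f$ and the input of $\cR$. Let $x^*$ be uniform in a fixed set of $2^\ell$ positions of equal length, let $v$ be a fixed value, and put $f'=f[x^*\to v]$. Run $\cR$ with the oracles defined by $f$ and $\xi$. With probability at least $1-3T^{111}2^{-\ell}$ over $x^*$, $\xi$, and its coins, all of its queries to $f$ and $\Cmp$ have the same answers under $f'$ and $\xi$.
\end{lemma}
\begin{proof}
The execution is independent of $x^*$, so it queries $f(x^*)$ with probability at most $T2^{-\ell}$. Consider a query $q$ to $\Cmp$ at the time it is first asked. Its size parameter satisfies $s\le T$, and $\xi_q$ and $x^*$ are independent of each other and of the history. If replacing $f$ by $f'$ shifts $\ln W_0-\ln W_1$ by $a$, the answer changes with probability at most $|a|/(2\nu)$ over $\xi_q$. By Lemma~\ref{lem:smooth}, $\E_{x^*}|a|\le4\Delta^42^{-\ell}$. So the answer changes with probability at most $2s^{110}2^{-\ell}$. A union bound over the queries completes the proof.
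\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secure}]
The probability that some $\Eval(pk,\cdot)$ is not injective is at most $\sum_{\ell\ge1}2^{3\ell+3}\,2^{2\ell}\,2^{-12\ell-12}<1/2$. This proves the first statement.

Fix $\cR$ with running time $T=\poly(\ell)$. Draw a random oracle $f_0$ and independent uniform strings $sk,u,pk,y$ of the appropriate lengths. Set
\[
f_1=f_0[1\,pk\,u\to y],\qquad f_2=f_1[0\,sk\to pk].
\]
Running $\cR(pk,y)$ with the oracles defined by $f_2$ is exactly the inversion experiment. We compare the executions on $f_0,f_1,f_2$, using the same coins and the same $\xi$.

The execution on $f_0$ is independent of $u$, so it outputs $u$ with probability at most $2^{-\ell}$.

Except with probability $2^{-2\ell}$, the string $pk$ is not in the range of $\Gen$ under $f_0$. In that case $f_0$ and $f_1$ define the same $\Inv$. Lemma~\ref{lem:plant}, applied over the choice of $u$, shows that the executions on $f_0$ and $f_1$ differ with probability at most $2^{-2\ell}+3T^{111}2^{-\ell}$.

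The execution on $f_1$ is independent of $sk$. The inversion oracles of $f_1$ and $f_2$ differ only on queries $\Inv(sk,\cdot)$, and it makes such a query with probability at most $T2^{-\ell}$. Lemma~\ref{lem:plant}, applied over the choice of $sk$, handles the other queries.

In total $\cR$ succeeds with probability $O(T^{111}2^{-\ell})$ on average over the oracles. By Markov's inequality and Borel--Cantelli, for almost every $(f,\xi)$ its success probability is at most $2^{-\ell/2}$ for all large $\ell$. There are countably many algorithms $\cR$.
\end{proof}

\section{Existence of a Valuable Candidate}\label{sec:complete}
In this section we show that, once the heavy hitters of $\cD$ are fixed to their true values, some short state has value about $e^{\lambda(1-\eta(\cD))}$. Define the \textit{weight} of a position $x$ by
\[
p(x)=\Pr_{z\sim\cD}\big[\text{$x\in Q_z(f)$, or $x$ is queried in one further run of $z$ on $f$ with random coins}\big].
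\]
Note that $\sum_xp(x)\le2s^8$.

\begin{theorem}[Valuable Candidates]\label{thm:complete}
For all large $s$ there is a set of oracles, called \textbf{$s$-regular}, of probability at least $1-4\cdot2^{-2s}$, with the following property. Let $f$ be $s$-regular, let $\cD$ be any distribution over samplers of size $s$, and let $J\subseteq U_s$ contain every $x$ with $p(x)\ge\theta$. Then there is a sampler $z$ such that
\[
V\big(z,\,f|_{J\cup Q_z(f)}\big)\ge\exp\big(\lambda(1-\eta(\cD)-4/s)-1\big).
\]
\end{theorem}

Both $\cD$ and $J$ may depend on $f$. The two lemmas that define regularity refer to neither. The first says that, typically, the distance between two samplers is determined by their coarse runs.

\begin{lemma}[Typical Oracles]\label{lem:typical}
For all large $s$, there are coarse and fine lists and a set $\cT$ of oracles with $\Pr[f\notin\cT]\le2^{-3s}$ such that, for all $f,g\in\cT$ and all samplers $z,z'$ of size $s$:
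\begin{enumerate}
\item Every $x$ not queried in the fine runs of $z$ on $g$ has $w_z(g,x)\le1/\lambda$.
\item If $g$ agrees with $f$ on $Q_z(f)\cup Q_{z'}(f)$, then $|d_{z,z'}(f)-d_{z,z'}(g)|\le2/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the finitely many positions in $U_s$ matter. Fix $f$ and $z$. At most $s/t$ positions have $w_z(f,x)>t$, and $k$ runs with random coins miss a given one with probability at most $e^{-kt}$. Apply this with $(k,t)=(s^7,s^{-5})$ and with $(k,t)=(s^{14},s^{-12})$. Take a union bound over $z$ and average over $f$. We can then fix the two lists so that all but a $2^{s+1}s^{13}e^{-s^2}$ fraction of oracles are \textit{light}. By this we mean that Item 1 holds, and that $w_z(f,x)\le s^{-5}$ for all $z$ and all $x\notin Q_z(f)$.

Fix $z,z'$ and condition on the queries and answers in their coarse runs. The remaining values of $f$ are independent and uniform. Let $m$ be a median of $d_{z,z'}$ under this conditioning. For light $f$, define $\alpha_x=w_z(f,x)+w_{z'}(f,x)$ on the remaining positions. Then $\|\alpha\|_2^2\le2s^{-5}\cdot2s$, so $\|\alpha\|_2\le2s^{-2}$. By \eqref{eq:hybrid}, every $g$ with the same coarse runs satisfies
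\[
|d_{z,z'}(f)-d_{z,z'}(g)|\le\sum_{x:\,f(x)\ne g(x)}\alpha_x .
\]
If $|d_{z,z'}(f)-m|>1/s$, it follows that $f$ has convex distance at least $s/2$ from one of the sets $\{d_{z,z'}\le m\}$ and $\{d_{z,z'}\ge m\}$. By Theorem~\ref{thm:talagrand}, this has probability at most $4e^{-s^2/16}$.

Let $\cT$ consist of the light oracles for which every $d_{z,z'}$ is within $1/s$ of its conditional median. A union bound over the $4^s$ pairs gives the stated probability. In Item 2, $f$ and $g$ have the same coarse runs for $z$ and $z'$, and hence the same median.
\end{proof}

The second lemma says that there are many ways to modify a typical oracle and stay typical. Call a query in the fine runs \textit{new} if its position was not queried earlier in those runs.

\begin{lemma}[Thickness]\label{lem:thick}
For every sampler $z$ there are sets $\cT^z_0\subseteq\cT^z_1\subseteq\dots\subseteq\cT^z_\Delta=\cT$ with $\Pr[f\notin\cT^z_0]\le4\cdot2^{-3s}$ and the following property. If $g\in\cT^z_{j-1}$, and the $j$th query in the fine runs of $z$ on $g$ is new and has position $x$, then
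\[
\Pr_v\big[g[x\to v]\in\cT^z_j\big]\ge1/\Delta .
\]
\end{lemma}
\begin{proof}
We define the sets in decreasing order of $j$. Suppose the $j$th query on $g$ is new and has position $x$. Changing $g(x)$ affects neither the earlier queries nor the position of the $j$th. The oracles whose $j$th query is new are therefore partitioned into \textit{lines} $\{g[x\to v]\}_v$. Obtain $\cT^z_{j-1}$ from $\cT^z_j$ by removing every line in which $\cT_j^z$ has density less than $1/\Delta$.

More than a $1-1/\Delta$ fraction of each removed line was already outside $\cT^z_j$. Hence the measure of the complement grows by a factor of at most $(1-1/\Delta)^{-1}$ at each step, and $(1-1/\Delta)^{-\Delta}\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Call $f$ $s$-regular if it lies in $\cT_0^z$ for all $z\in\{0,1\}^s$. The probability bound follows by a union bound. Write $\eta=\eta(\cD)$, and choose $z$ with $\E_{z'\sim\cD}d_{z,z'}(f)\le\eta$. Let $\sigma_0=f|_{J\cup Q_z(f)}$ and $V^*=\exp(\lambda(1-\eta-4/s))$.

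Call an extension $\sigma$ of $\sigma_0$ \textit{$j$-good} if the following hold for $g=f[\sigma]$:
\begin{enumerate}
\item $g\in\cT^z_j$.
\item $\sigma$ has at most $j$ more entries than $\sigma_0$.
\item The first $j$ queries in the fine runs of $z$ on $g$ lie in $\dom\sigma$.
\end{enumerate}
We prove by downward induction on $j$ that every $j$-good $\sigma$ satisfies
\[
V(z,\sigma)\ge V^*(1+1/\Delta)^{-(\Delta-j)}.
\]
This suffices, since $\sigma_0$ is $0$-good and $(1+1/\Delta)^\Delta\le e$.

\paragraph{Base Case:} If $j=\Delta$, the state is terminal and $g\in\cT$. By Item 1 of Lemma~\ref{lem:typical}, the executions that query a set $X$ disjoint from $\dom\sigma$ have probability at most $|X|/\lambda$. So $X=\varnothing$ attains the minimum in \eqref{eq:score}, and $\score(z,\sigma)=1-\err(z,\sigma)$.

Let $Y$ be the set of positions where $g$ differs from $f$. It has at most $\Delta$ elements and is disjoint from $J$, so $\sum_{x\in Y}p(x)\le\Delta\theta=1/s$. This has two consequences. By \eqref{eq:hybrid},
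\[
\E_{z'\sim\cD}\TV(P_{z'}(g),P_{z'}(f))\le1/s .
\]
Also, $Q_{z'}(f)$ meets $Y$ with probability at most $1/s$ over $z'\sim\cD$. Since $Q_z(f)$ is disjoint from $Y$, Item 2 of Lemma~\ref{lem:typical} gives $\E_{z'}d_{z,z'}(g)\le\eta+3/s$. By the triangle inequality $\err(z,\sigma)\le\eta+4/s$, and so $V(z,\sigma)\ge V^*$.

\paragraph{Inductive Step:} Let $\sigma$ be $(j-1)$-good, and let $b$ be the bound already proved for $j$-good extensions. If there is no $j$th query, or if its position lies in $\dom\sigma$, then $\sigma$ is also $j$-good and we are done. Otherwise the query is new, and its position $x$ is the next position of $(z,\sigma)$. The extension $\sigma[x\to v]$ is $j$-good whenever $g[x\to v]\in\cT^z_j$. This holds for $v=f(x)$, which leaves $g$ unchanged. By Lemma~\ref{lem:thick}, it also holds for at least a $1/\Delta$ fraction of all $v$. Thus $\Vk\ge b$ and $\Va\ge b/\Delta$, and \eqref{eq:value} gives $1/V(z,\sigma)\le(1+1/\Delta)/b$.
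\end{proof}

\section{Replicably Agreeing on a Sampler}\label{sec:consensus}
We now use $\Cmp$ to find an accurate state by the method of conditional expectations. Every comparison is made against a shared random threshold.

Read each $c\in\{0,1\}^N$ as a pair $(z_c,\tau_c)$ of a sampler and a partial oracle on $U_s$. For large $s$, we can do this efficiently in such a way that every pair with $|\dom\tau|\le s^8$ has an encoding. To \textit{choose} between two quantities, each an average of values of states, the algorithm asks $\Cmp$ to compare them and takes the one it names. These queries use the samplers $z_{M+1},\dots,z_{2M}$, and the $i$th one uses threshold $t_i$.

\medskip
\begin{algorithm}[H]
\textbf{Input:} Samplers $z_1,\dots,z_{2M}$ of size $s$, drawn independently from $\cD$.\\
\textbf{Shared string $r$:} A uniform multiple $t_0$ of $\nu$ in $[\theta/2,\theta)$; uniform multiples $t_1,\dots,t_L$ of $\nu$ in $[-1/L,1/L)$; coins $r_{\mathrm{out}}$. All are independent.
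\begin{enumerate}
\item Use $z_1,\dots,z_M$ and auxiliary coins to form empirical estimates $\hat p(x)$ of the weights. Let $J=\{x:\hat p(x)\ge t_0\}$ and query $\zeta=f|_J$.
\item Fix the bits of $c\in\{0,1\}^N$ in order. For each bit, choose between the two averages of $V(z_c,\zeta[\tau_c])$ over the bits that remain. Set $(z,\sigma)=(z_c,\zeta[\tau_c])$.
\item While $(z,\sigma)$ has a next position $x$, query $f(x)$ and choose between $\Vk$ and $\Va$. If $\Vk$ is chosen, let $v=f(x)$. Otherwise fix the bits of $v$ in order, choosing between averages of $V(z,\sigma[x\to v])$ as in Step 2. Replace $\sigma$ by $\sigma[x\to v]$.
\end{enumerate}
\textbf{Return} the output of $z$ on the oracle $f[\sigma]$ with coins $r_{\mathrm{out}}$.
\caption{Agreeing on a Sampler}\label{alg:agree}
\end{algorithm}
\medskip

The algorithm makes at most $N+\Delta(3s+1)\le L$ comparisons. It runs in time $\poly(s)$ with access to $f$ and $\Cmp$.

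\begin{theorem}[Agreement]\label{thm:agree}
Let $s$ be large, let $f$ be $s$-regular, and fix any noise $\xi$. For every distribution $\cD$ over samplers of size $s$, there is a function $y^*(r)$ such that:
\begin{enumerate}
\item \textbf{(Accuracy):} The distribution of $y^*(r)$ is within total variation distance $\eta(\cD)+5/s$ of $\E_{z'\sim\cD}P_{z'}(f)$.
\item \textbf{(Canonical Output):} Algorithm~\ref{alg:agree} outputs $y^*(r)$ with probability at least $1-1/s$ over $r$, the samplers, and the auxiliary coins.
\end{enumerate}
\end{theorem}
\begin{proof}
Define the \textit{ideal execution} to use the true weights $p(x)$, the values defined by $\cD$ itself, and no noise. For fixed $f$ and $\cD$ it depends only on $r$. Let $y^*(r)$ be its output.

\paragraph{Accuracy:} In the ideal execution, $J$ contains every position of weight at least $\theta$. By Theorem~\ref{thm:complete}, the average of $V(z_c,\zeta[\tau_c])$ over all $c$ is at least
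\[
2^{-N}\exp\big(\lambda(1-\eta(\cD)-4/s)-1\big).
\]
Each comparison selects a quantity that is at least $e^{-1/L}$ times the larger of the two. When a bit is fixed, the larger is at least the current average. When $\Vk$ and $\Va$ are compared, the larger is at least $V(z,\sigma)/(1+1/\Delta)$ by \eqref{eq:descent}, and there are at most $\Delta$ such comparisons. The total loss is therefore at most a factor $e^2$. The terminal state satisfies
\[
1-\err(z,\sigma)\ge\score(z,\sigma)\ge1-\eta(\cD)-\frac4s-\frac{N\ln2+3}{\lambda}\ge1-\eta(\cD)-\frac5s .
\]
This holds for every choice of thresholds, and $r_{\mathrm{out}}$ is independent of them. Item 1 follows from convexity of total variation distance.

\paragraph{Canonical Output:} By Hoeffding's inequality and a union bound over $U_s$, every $\hat p(x)$ is within $\nu$ of $p(x)$ except with probability $2^{-s}$. At most $8s^8/\theta=8s^{24}$ positions have weight at least $\theta/4$. Each of these weights is within $\nu$ of at most three of the $\theta/(2\nu)$ choices of $t_0$, and smaller weights are within $\nu$ of none. So Step 1 finds the ideal set $J$ except with probability $2^{-s}+48s^{-10}$.

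Fix $t_0$, and with it the ideal $\zeta$. Steps 2 and 3 can reach at most $2^{N+(3s+1)\Delta}$ terminal states. Only sets with $|X|\le\lambda$ matter in \eqref{eq:score}, and there are at most $2^{(s+1)\lambda}$ of them. This gives at most $2^{s^{17}}$ expectations over $z'\sim\cD$, each of a quantity in $[0,1]$. Since $M\nu^2=s^{20}$, Hoeffding's inequality shows that $z_{M+1},\dots,z_{2M}$ estimate all of them to within $\nu$, except with probability $2^{-s}$. In that case Lemma~\ref{lem:monotone} shows that, in every comparison, the noisy empirical log-ratio is within $2\lambda\nu+\nu\le3\lambda\nu$ of the ideal one.

The $i$th ideal log-ratio is determined by $t_0,\dots,t_{i-1}$. At most $6\lambda+1$ of the $2/(L\nu)$ choices of $t_i$ lie within $3\lambda\nu$ of it. The probability that this happens for some $i$ is at most $4\lambda L^2\nu=4s^{-4}$.

Outside these events, the algorithm makes the same choices as the ideal execution. Their total probability is at most $1/s$.
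\end{proof}

\section{From Privacy to Replicability}\label{sec:privacy}
We can now state the transformation in full.

\begin{theorem}[Privacy to Replicability]\label{thm:transform}
For almost every $f$ and every $\xi$, the following holds. Let $\cA$ be a polynomial-time algorithm on $n$ samples with access to $\Pi_f$, and let $\gamma=1/\poly(\kappa)$. Suppose that either
\begin{enumerate}
\item $\cA$ is $\eta$-TV-indistinguishable, or
\item $\cA$ is $(\varepsilon,\delta)$-private with $\varepsilon=O(\log\kappa)$, in which case put $\eta=2\sqrt{n\delta}$.
\end{enumerate}
Then there is a polynomial-time algorithm $\cB$ on $m=\poly(\kappa)$ samples, with access to $\Pi_f$ and $\Cmp$, that for all large $\kappa$ is $\gamma$-replicable and satisfies
\[
\forall D:\quad\TV\big(\cB(D^m),\cA(D^n)\big)\le\eta+\gamma .
\]
\end{theorem}

Two steps remain before we can apply Theorem~\ref{thm:agree}. The first turns privacy into TV-indistinguishability. Versions of this are known \cite{BGH+23}, and we give a short direct proof.

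\begin{lemma}[Subsampling]\label{lem:subsample}
Let $\cA$ be $(\varepsilon,\delta)$-private on $n$ samples, and let $b\ge2$. Let $\cA'$ arrange $nb$ samples in $n$ rows of length $b$, pick one uniformly from each row, and run $\cA$ on the result. Then $\cA'(D^{nb})=\cA(D^n)$, and $\cA'$ is $\big(2\sqrt{e^\varepsilon n/b}+2\sqrt{n\delta}\big)$-TV-indistinguishable.
\end{lemma}
\begin{proof}
The first claim is immediate. Consider two datasets that differ in one record, and condition on whether that record is picked. The two output distributions of $\cA'$ take the form
\[
P=(1-1/b)R+Q/b,\qquad P'=(1-1/b)R+Q'/b .
\]
Couple the choices in the other rows. Privacy then gives $\sum_y(Q(y)-e^\varepsilon R(y))_+\le\delta$, and likewise for $Q'$. Put $K=\max(Q,Q')$ pointwise. Then $\sum_yK(y)\le2$, $\sum_y(K(y)-e^\varepsilon R(y))_+\le2\delta$, and $|P-P'|\le K/b$.

At outputs where $0<K\le2e^\varepsilon R$, we use $P+P'\ge R$ to get
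\[
(\sqrt P-\sqrt{P'})^2\le\frac{(P-P')^2}{R}\le\frac{2e^\varepsilon K}{b^2}.
\]
At all other outputs, $(\sqrt P-\sqrt{P'})^2\le|P-P'|\le2(K-e^\varepsilon R)_+/b$. Hence $\|\sqrt P-\sqrt{P'}\|_2^2\le4e^\varepsilon/b^2+4\delta/b$.

Let $P_S$ be the distribution of $\cA'(S)$. Apply the Efron--Stein inequality to each $\sqrt{P_S(y)}$ as a function of the $nb$ records, and sum over $y$. For independent $S,S'$ this gives
\[
\E\|\sqrt{P_S}-\sqrt{P_{S'}}\|_2^2\le4e^\varepsilon n/b+4n\delta .
\]
Finally, $\TV(P_S,P_{S'})\le\|\sqrt{P_S}-\sqrt{P_{S'}}\|_2$ by Cauchy--Schwarz.
\end{proof}

The second step removes calls to $\Inv$, since the samplers of Section~\ref{sec:consensus} may query only $f$.

\begin{lemma}[Removing Inversion Queries]\label{lem:remove}
There is a randomized polynomial-time procedure with access to $\Pi_f$ that maps a size-$s$ sampler $z$, which may call $f$ and $\Inv$, to a sampler $\tilde z$ of size $\poly(s)$ that calls only $f$. For almost every $f$, all large $s$, and all $z$ of size $s$,
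\[
\E\,\TV(P_z(f),P_{\tilde z}(f))\le1/s .
\]
\end{lemma}
\begin{proof}
First modify $z$ without changing its output. Answer calls $\Inv(sk,y)$ with $2^{|sk|}\le s^5$ by exhaustive search using $f$. Call the other inversion queries \textit{long}. Precede each long query by computing $pk=\Gen(sk)$. If it returns $u\neq\bot$, follow it by computing $\Eval(pk,u)$.

Consider $s^3$ consecutive independent runs. They make at most $s^4$ long queries. Call a long query a \textit{surprise} if it returns some $u\neq\bot$ whose position $1\,pk\,u$ has not yet been queried in any of the runs.

Fix $z$ and let $f$ be random. Given the history, the value at each unqueried position $1\,pk\,u$ is uniform outside at most $s^4$ values excluded by earlier long queries. So a long query with $|sk|=\ell$ is a surprise with conditional probability at most $2^\ell/(2^{12\ell}-s^4)\le s^{-5}$. The probability of $s$ or more surprises is thus at most $(s^4\cdot s^{-5})^s=s^{-s}$.

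By Markov's inequality and a union bound over $z$, all but a $2^ss^{4-s}$ fraction of oracles have the following property: for every $z$, the probability over the coins of $s$ or more surprises is at most $s^{-4}$. For these oracles, the expected number of surprises is at most $s+1$. By Borel--Cantelli, almost every $f$ has this property for all large $s$.

The procedure picks $i\in[s^3]$ uniformly, performs $i-1$ runs, and hardwires their queries to $f$ and the answers into $\tilde z$. The sampler $\tilde z$ simulates one more run. It answers a long query with the first matching $u$ among the hardwired values and its own earlier queries, or with $\bot$ if there is none. This simulation is exact unless run $i$ contains a surprise, which has probability at most $(s+1)/s^3\le1/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
By Theorem~\ref{thm:complete} and Borel--Cantelli, almost every $f$ is $s$-regular for all large $s$. Fix such an $f$ that also satisfies Lemma~\ref{lem:remove}. In the private case, apply Lemma~\ref{lem:subsample} with $b=\poly(\kappa)$ a power of two that is at least $16e^\varepsilon n/\gamma^2$. In the other case let $\cA'=\cA$. Either way, $\cA'$ is an $(\eta+\gamma/2)$-TV-indistinguishable polynomial-time algorithm on some number $n'$ of samples, and $\cA'(D^{n'})=\cA(D^n)$.

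For a dataset $S$, the program $\cA'(S;\cdot)$ is a sampler with inversion queries. Pad it to a size $s_0=\poly(\kappa)$ with $s_0\ge\max(\kappa,18/\gamma)$. Apply Lemma~\ref{lem:remove}, and pad the result to a size $s=\poly(\kappa)$ with $s\ge s_0$. Let $\cD$ be the distribution of the resulting sampler when $S\sim D^{n'}$. By the triangle inequality,
\[
\eta(\cD)\le\eta+\frac\gamma2+\frac2{s_0},\qquad\TV\Big(\E_{z\sim\cD}P_z(f),\ \cA(D^n)\Big)\le\frac1{s_0}.
\]

The algorithm $\cB$ uses $m=2Mn'$ samples to draw $2M$ independent samplers from $\cD$, and runs Algorithm~\ref{alg:agree} on them. By Theorem~\ref{thm:agree}, each execution of $\cB$ outputs $y^*(r)$ except with probability $1/s$. By a union bound, two executions that share all their coins agree except with probability $2/s\le\gamma$. Moreover,
\[
\TV\big(\cB(D^m),\cA(D^n)\big)\le\frac1s+\Big(\eta(\cD)+\frac5s\Big)+\frac1{s_0}\le\eta+\frac\gamma2+\frac9{s_0}\le\eta+\gamma.\qedhere
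\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f$ and $\xi$ for which both conclusions of Theorem~\ref{thm:secure} and the conclusion of Theorem~\ref{thm:transform} hold. Suppose $(\beta,\beta',\rho,\cA)$ is a fully black-box separation, and instantiate it with $\Pi_f$. Let $\cB$ be given by Theorem~\ref{thm:transform} with $\gamma=1/\kappa$. For all large $\kappa$, $\cB$ is $\rho$-replicable and solves the tasks with failure probability at most $\beta+2\sqrt{n\delta}+1/\kappa\le\beta'$. Some polynomial-time $\cR^{\Pi_f,\cB}$ therefore inverts $\Pi_f$. But each call to $\cB$ can be answered in polynomial time using $\Pi_f$ and $\Cmp$. This contradicts Theorem~\ref{thm:secure}.
\end{proof}

\begin{thebibliography}{KKMV23}
\small
\bibitem[BDV17]{BDV17} N. Bitansky, A. Degwekar, and V. Vaikuntanathan. Structure vs.\ hardness through the obfuscation lens. In \textit{CRYPTO}, 2017.
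\bibitem[BGH+23]{BGH+23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \textit{STOC}, 2023. arXiv:2303.12921.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \textit{TCC}, 2006.
\bibitem[GKM+00]{GKM+00} Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan. The relationship between public key encryption and oblivious transfer. In \textit{FOCS}, 2000.
\bibitem[GKM21]{GKM21} B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. In \textit{NeurIPS}, 2021.
\bibitem[GMR01]{GMR01} Y. Gertner, T. Malkin, and O. Reingold. On the impossibility of basing trapdoor functions on trapdoor predicates. In \textit{FOCS}, 2001.
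\bibitem[HM25]{HM25} M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.
\bibitem[HR04]{HR04} C.-Y. Hsiao and L. Reyzin. Finding collisions on a public road, or do secure hash functions need secret coins? In \textit{CRYPTO}, 2004.
\bibitem[ILPS22]{ILPS22} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In \textit{STOC}, 2022.
\bibitem[IR89]{IR89} R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In \textit{STOC}, 1989.
\bibitem[KKMV23]{KKMV23} A. Kalavasis, A. Karbasi, S. Moran, and G. Velegkas. Statistical indistinguishability of learning algorithms. In \textit{ICML}, 2023.
\bibitem[KKVZ24]{KKVZ24} A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou. On the computational landscape of replicable learning. In \textit{NeurIPS}, 2024.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \textit{FOCS}, 2007.
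\bibitem[NST26]{NST26} M. Noivirt, J. Sorrell, and E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.
\bibitem[RM99]{RM99} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. \textit{Combinatorica}, 19(3):403--435, 1999.
\bibitem[RTV04]{RTV04} O. Reingold, L. Trevisan, and S. Vadhan. Notions of reducibility between cryptographic primitives. In \textit{TCC}, 2004.
\bibitem[Sim98]{Sim98} D. Simon. Finding collisions on a one-way street: Can secure hash functions be based on general assumptions? In \textit{EUROCRYPT}, 1998.
\bibitem[Tal95]{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \textit{Publications Math\'ematiques de l'IH\'ES}, 81:73--205, 1995.
\bibitem[Unr07]{Unr07} D. Unruh. Random oracles and auxiliary input. In \textit{CRYPTO}, 2007.
\end{thebibliography}
\end{document}
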